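\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rms}{rms}

\begin{document}

\title{\bf How Many Groups Identify a Global Matrix Factor?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multilevel matrix factor model, several groups of matrix time series share one $k_1\times k_2$ global factor. Existing theory requires the loadings of a group to reveal all of it. We let group $m$ load on only $a_m$ unknown combinations of its rows and $b_m$ of its columns, and ask when the groups together determine the factor as a matrix. We derive a rank condition and the order condition $\sum_m(k_1a_m-1)(k_2b_m-1)\ge(k_1^2-1)(k_2^2-1)$. The order condition is generically necessary and sufficient for local identification if all $b_m=1$ or all $b_m=k_2$, whatever the row ranks. For any common ranks it gives the required number of groups up to a factor $1+2/\max(k_1,k_2)$ and three groups. One more group makes the identification global. When every group sees a single series, exactly $(k_1+1)(k_2+1)+1$ groups are needed, except that nine suffice for a $2\times2$ factor. A three-step estimator recovers the factor at the rate $(Np)^{-1/2}+T^{-1}$ in the presence of local factors.
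\end{abstract}

\noindent{\it Keywords:} Matrix-variate time series; Multilevel factor model; Identification; Order condition; Reduced-rank loadings

\section{Introduction}

Matrix factor models describe a large matrix time series by a small latent matrix, with separate loadings for rows and columns \citep{wang2019,yu2022}. For grouped data, \citet{zhang2023} combined this structure with the global and local factors of \citet{choi2018} and \citet{andreou2019}. In their model every group has its own row and column loadings on a common global matrix. \citet{liu2026} added main effects, and obtained a single estimate of the global matrix by aligning each group with a reference group.

Both multilevel matrix models assume that the global loadings have full column rank; see Condition 5 of \citet{zhang2023} and (IC3) of \citet{liu2026}. One group then carries the whole global matrix. The data of \citet{zhang2023} suggest otherwise. Their Table 6 reports global dimensions $(1,2)$ for eight industries and $(2,2)$ for the other two, whereas full rank would make all ten equal. Once the ranks may differ, it is possible that no group sees the whole factor. The groups may still reveal the linear span of its entries. But do they reveal which combinations of these series form its rows and its columns, and how many groups does that take? To our knowledge this question has not been raised.

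In this paper, we show that the matrix can be recovered even if each group sees only one scalar series. We give a rank condition for local identification, which yields a count of equations and unknowns. The main work is to prove that enough of these equations are independent. We show that the count is exact when all groups see one column, or all see every column, with arbitrary row ranks. For any common ranks it is exact to first order. We then pass to global identification and find the exact number of groups in the rank-one case. Finally, we construct an estimator that needs no reference group.

The closest earlier results come from three areas. Firstly, our count is an analogue of the bound of \citet{ledermann1937} in classical factor analysis, whose generic sufficiency was studied by \citet{shapiro1985} and \citet{bekker1997}. That bound concerns the separation of common and unique variances, not the row and column structure of a factor. Secondly, the lifting method for ParaTuck-2 tensors \citep{usevich2023} recovers quadratic equations of a hidden set of rank-one matrices. Carried over to our rank-one case, it needs $\binom{k_1+1}{2}\binom{k_2+1}{2}$ groups, about the square of the number we obtain. Thirdly, \citet{landesman2016} proved that a Segre variety $\mathbb P^1\times\mathbb P^{n-1}$ passes through $3n+3$ general points. This corresponds to our local result for rank-one loadings with $k_1=2$. We treat every shape, higher ranks and uniqueness. Like Landesman, we use specially placed points to prove generic statements. Going from finitely many solutions to one by adding an observation is also a familiar device.

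Section 2 sets up the model, Section 3 describes the estimator, and Section 4 states the results. Section 5 gives examples and Section 6 concludes. The Appendix contains the proofs. We write $\cM(A)$ for the column space of $A$, $\|A\|_2$ and $\|A\|_F$ for its spectral and Frobenius norms, and $\sigma_j(A)$ for its $j$th largest singular value. ``Almost all'' refers to Lebesgue measure.

\section{The multilevel matrix factor model with partial exposure}

We observe $N_m\times p$ matrices
\begin{equation}\label{model}
X_{mt}=R_mG_tC_m'+\Gamma_mF_{mt}\Lambda_m'+E_{mt},\qquad m=1,\dots,M,\quad t=1,\dots,T.
\end{equation}
The global factor $G_t$ is $k_1\times k_2$, with $k_1,k_2\ge2$ known. The local factor $F_{mt}$ is $r_{m1}\times r_{m2}$, and $E_{mt}$ is noise. Put $k=k_1k_2$, $g_t=\vc(G_t)$ and $N=\sum_mN_m$. We depart from \citet{zhang2023} by allowing any ranks
\[
a_m=\operatorname{rank}(R_m)\in\{1,\dots,k_1\},\qquad b_m=\operatorname{rank}(C_m)\in\{1,\dots,k_2\}.
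\]
Let $Q_{1m},\dots,Q_{4m}$ be orthonormal bases of $\cM(R_m)$, $\cM(C_m)$, $\cM(\Gamma_m)$, $\cM(\Lambda_m)$. Write $R_m=Q_{1m}A_m'$ and $C_m=Q_{2m}B_m'$, where $A_m$ is $k_1\times a_m$ and $B_m$ is $k_2\times b_m$. The global signal of group $m$ is equivalent to the \emph{view}
\[
S_{mt}=A_m'G_tB_m,\qquad \vc(S_{mt})=(B_m\otimes A_m)'g_t .
\]
We study identification from the views. Section 3 extracts them from the data. Put $L=(B_1\otimes A_1,\dots,B_M\otimes A_M)$.

Call an invertible $k\times k$ matrix $\Theta$ \emph{admissible} if there are $\wt A_m,\wt B_m$, of the same sizes as $A_m,B_m$, with
\begin{equation}\label{adm}
\Theta(B_m\otimes A_m)=\wt B_m\otimes\wt A_m,\qquad m=1,\dots,M.
\end{equation}
The factor with vectorization $(\Theta')^{-1}g_t$ then produces the same views. Conversely, suppose that $L$ has rank $k$ and the $g_t$ span $\R^k$. Any other $k_1\times k_2$ factor producing the same views has $\wt L'\wt g_t=L'g_t$, so $\wt L=\Theta L$ with $\Theta$ admissible.

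The group $\cH_0$ of invertible products $H_2\otimes H_1$ is always admissible. It represents the usual indeterminacy $G_t\mapsto H_1G_tH_2'$. If $k_1=k_2$ and all $a_m=b_m=1$, the matrix $\Pi$ representing transposition is admissible too, and we set $\cH=\cH_0\cup\cH_0\Pi$. Otherwise $\cH=\cH_0$. We call $G_t$ \emph{identified} if every admissible $\Theta$ lies in $\cH$, and \emph{locally identified} if every admissible $\Theta$ near $I$ does.

\medskip
\noindent{\bf Interpretation:} Identification determines $R_1,\dots,R_M$ up to one common transformation and a scalar for each group, and likewise $C_1,\dots,C_M$. A row factor then has the same meaning in every group. This asks for more than seeing every entry. If four groups each load on one entry of a $2\times2$ factor, then all rescalings and permutations of the four entries are admissible.

\medskip
\noindent{\bf Remark 1:} A single group of full ranks identifies $G_t$, since \eqref{adm} can be solved for $\Theta$. This is why the question does not arise in earlier work. Without such a group, the ranks estimated within groups are only lower bounds for $k_1$ and $k_2$.

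\section{Estimation Procedures}

Put $\bar X_{mt}=(Np)^{-1/2}X_{mt}$ and $x_{mt}=\vc(\bar X_{mt})$, and let $x_{-m,t}$ stack the $x_{it}$ with $i\ne m$. Define
\[
\omega=T^{-1/2}+(Np)^{-1/2},\qquad \eta=T^{-1}+(Np)^{-1/2}.
\]

\subsection{Estimation of loading spaces and ranks}

For a matrix series $Y_t$ and a vector series $z_t$, let
\[
W(Y,z)=\sum_j\Omega_j\Omega_j',\qquad \Omega_j=\frac1T\sum_{t=1}^Tz_{tj}Y_t .
\]
Let $\wh Q_{1m},\dots,\wh Q_{4m}$ hold the orthonormal eigenvectors with eigenvalues above $\omega$ of, respectively,
\[
W(\bar X_m,x_{-m}),\quad W(\bar X_m',x_{-m}),\quad W(\bar X_m(I-\wh P_{2m}),x_m),\quad W(\bar X_m'(I-\wh P_{1m}),x_m),
\]
where $\wh P_{im}=\wh Q_{im}\wh Q_{im}'$. Up to scale, the first two are the statistics of \citet{zhang2023}. The numbers of retained eigenvectors estimate $a_m,b_m,r_{m1},r_{m2}$.

\subsection{Estimation of the views}

We remove the local factors on both sides:
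\[
\wh S_{mt}=U_m'\bar X_{mt}V_m,\qquad U_m=(I-\wh P_{3m})\wh Q_{1m},\quad V_m=(I-\wh P_{4m})\wh Q_{2m}.
\]
Whatever the errors in $U_m$ and $V_m$, the global part of $\wh S_{mt}$ has exactly the form of a view. The local part is multiplied by two estimation errors.

\subsection{Estimation of the global factor matrix}

Fix a large constant $K$. Let $(\wh A_m,\wh B_m,\wh G_t)$ minimize
\begin{equation}\label{ls}
\sum_{m=1}^M\sum_{t=1}^T\|\wh S_{mt}-A_m'G_tB_m\|_F^2
\quad\text{subject to}\quad \|A_m\|_2,\|B_m\|_2\le K,\quad \sigma_k(L)\ge1/K .
\end{equation}
The problem is not convex. After the $G_t$ are profiled out, however, its dimension does not depend on $N$, $p$ or $T$.

\section{Theoretical Properties}

Let $\cT_n$ be the space of $n\times n$ matrices with trace zero. For an $n\times a$ matrix $A$ of rank $a$, let $\cT(A)$ consist of the matrices in $\cT_n$ whose columns lie in $\cM(A)$. It has dimension $na-1$. The \emph{rank condition} is
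\begin{equation}\label{R}
\sum_{m=1}^M\cT(B_m)\otimes\cT(A_m)=\cT_{k_2}\otimes\cT_{k_1}.\tag{R}
\end{equation}
Comparing dimensions, it implies the \emph{order condition}
\begin{equation}\label{O}
\sum_{m=1}^M(k_1a_m-1)(k_2b_m-1)\ge(k_1^2-1)(k_2^2-1).\tag{O}
\end{equation}
When all groups have the same ranks $(a,b)$, \eqref{O} reads $M\ge\mu$, where
\[
\mu=\frac{(k_1^2-1)(k_2^2-1)}{(k_1a-1)(k_2b-1)} .
\]
Below, ``loadings'' means the matrices $(A_m,B_m)_{m\le M}$ with the given ranks.

\begin{theorem}\label{T1}
If \eqref{R} holds, then $G_t$ is locally identified. For given ranks, \eqref{R} holds either for almost all loadings or for none. In the second case, and in particular if \eqref{O} fails, local identification fails for almost all loadings.
\end{theorem}

Theorem \ref{T1} is a Jacobian criterion of the classical kind \citep{rothenberg1971}. It leaves open which ranks satisfy \eqref{R}, and counting alone does not settle this (Section 5). The next theorem is our main sufficiency result.

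\begin{theorem}\label{T2}
Condition \eqref{R} holds for almost all loadings in each of the following cases, and in the cases obtained by exchanging rows and columns.
\begin{itemize}
\item[(i)] $b_m=k_2$ for all $m$, and \eqref{O} holds.
\item[(ii)] $\sum_m(k_1a_m-1)b_m\ge(k_1^2-1)(k_2+\max_mb_m)$.
\item[(iii)] All groups have ranks $(a,b)$, and $M\ge(1+2/k_2)\mu+2$.
\end{itemize}
\end{theorem}

If all $b_m=1$, the inequality in (ii) is exactly \eqref{O}. Theorems \ref{T1} and \ref{T2} therefore give the following.

\begin{corollary}\label{C1}
Let the row ranks be arbitrary, and let all $b_m=1$ or all $b_m=k_2$. Then $G_t$ is locally identified for almost all loadings if and only if \eqref{O} holds. For any common ranks $(a,b)$, the least number $M^*$ of groups giving local identification for almost all loadings satisfies
\[
\mu\le M^*<\Bigl(1+\frac{2}{\max(k_1,k_2)}\Bigr)\mu+3 .
\]
\end{corollary}

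We turn to global identification.

\begin{theorem}\label{T3}
(i) Suppose that the first $M-1$ groups satisfy \eqref{R} for almost all loadings. Then, whatever the ranks of group $M$, the $M$ groups identify $G_t$ for almost all loadings.

(ii) If $b_m=k_2$ for all $m$, then \eqref{R} implies that $G_t$ is identified.
\end{theorem}

The extra group in (i) cannot be dropped in general, as the rank-one case shows.

\begin{theorem}\label{T4}
Let $a_m=b_m=1$ for all $m$, and put $M_0=(k_1+1)(k_2+1)$. Then $G_t$ is locally identified for almost all loadings if and only if $M\ge M_0$. It is identified for almost all loadings if and only if
\[
M\ge\begin{cases}9,&k_1=k_2=2,\\ M_0+1,&\text{otherwise.}\end{cases}
\]
If $M=M_0$ and $(k_1,k_2)\neq(2,2)$, identification fails on a nonempty open set of loadings.
\end{theorem}

Seeing the span of the entries takes $k_1k_2$ such groups. By Theorem \ref{T4}, learning how they form a matrix costs $k_1+k_2+2$ more, or one fewer in the $2\times2$ case.

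For estimation we let $N,p,T\to\infty$, with $M$ and all ranks fixed and the loadings nonrandom. Let $\phi_t$ stack $g_t$ and the $\vc(F_{mt})$, and let $\varepsilon_t$ stack the $\vc(E_{mt})$.

\medskip
\noindent{\bf Condition 1.} $T^{-1}\sum_t\phi_t\phi_t'=\operatorname{diag}(\Sigma_G,\Sigma_1,\dots,\Sigma_M)+O_p(T^{-1/2})$, with fixed positive definite blocks.

\medskip
\noindent{\bf Condition 2.} The $\varepsilon_t$ have mean zero, are independent over $t$, and are independent of the factors. Uniformly in $t$, $\|\operatorname{Var}(\varepsilon_t)\|_2=O(1)$ and $\operatorname{Var}(\|\varepsilon_t\|^2)=O(Np)$.

\medskip
\noindent{\bf Condition 3.} $N_m\asymp N$, and $\cM(A_m)$ and $\cM(B_m)$ are fixed. For some $c>0$, the nonzero singular values of $N^{-1/2}R_m$ and $p^{-1/2}C_m$, and all singular values of $N^{-1/2}\Gamma_m$ and $p^{-1/2}\Lambda_m$, lie in $[c,1/c]$. Also $\|Q_{1m}'Q_{3m}\|_2\le1-c$ and $\|Q_{2m}'Q_{4m}\|_2\le1-c$.

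\medskip
\noindent{\bf Condition 4.} $G_t$ is identified, \eqref{R} holds, and $L$ keeps rank $k$ when any one group is deleted.

\medskip
Condition 3 is the strong-factor case of Condition 4 in \citet{zhang2023}, with reduced ranks allowed. The last part of our Condition 4 makes every view visible in the other groups. Condition 4 holds for almost all loadings if every $M-1$ of the groups satisfy one of the cases of Theorem \ref{T2}; see Theorem \ref{T3}(i) and Lemma \ref{L1}(ii). In the rank-one case it holds for almost all loadings as soon as $M$ reaches the identification threshold of Theorem \ref{T4}.

\begin{theorem}\label{T5}
Under Conditions 1--4, the estimated ranks are correct with probability tending to one. If $K$ is large enough, there are random $H\in\cH$ with $\|H\|_2+\|H^{-1}\|_2=O_p(1)$ such that
\[
\Bigl(\frac1T\sum_{t=1}^T\|\vc(\wh G_t)-Hg_t\|^2\Bigr)^{1/2}=O_p\bigl((Np)^{-1/2}+T^{-1}\bigr).
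\]
\end{theorem}

The first term is the error of least squares when all loadings are known and the noise is white. So for $T\ge\sqrt{Np}$, nothing is lost in rate by having to assemble the matrix from unknown partial views.

\section{Examples}

The numbers in this section are exact; we report no simulations. Table \ref{tab} compares Theorem \ref{T4} with the number of groups needed to recover all quadratic equations of the rank-one matrices.

\begin{table}[h]
\centering
\caption{Numbers of groups with rank-one loadings.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$(k_1,k_2)$&$(2,2)$&$(3,2)$&$(3,3)$&$(4,4)$&$(5,5)$\\
\midrule
Local identification&9&12&16&25&36\\
Identification&9&13&17&26&37\\
All quadratic equations&9&18&36&100&225\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf The industry data.} Take the ranks reported by \citet{zhang2023}, with $k_2=2$. By Corollary \ref{C1} and Theorem \ref{T3}(ii), the views identify $G_t$ for almost all loadings exactly when $8(k_1-1)+2(2k_1-1)\ge k_1^2-1$, that is, when $k_1\le11$. These ranks are thus compatible with an identified factor much larger than the $2\times2$ one that was fitted.

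\medskip
\noindent{\bf The order condition can be insufficient.} Let $k_1=k_2=3$ and $a=b=2$, so that $\mu=64/25<3$. Three generic planes in $\R^3$ are the coordinate planes in a suitable basis. The diagonals of the matrices in $\cT(A_m)$ then form a line, and likewise for $B_m$. Taking diagonals maps the right side of \eqref{R} onto a space of dimension four, and the left side, for $M=3$, onto a space of dimension at most three. So $M^*\ge4$, and Theorem \ref{T2}(ii) gives $M^*=4$.

\medskip
\noindent{\bf Theorem \ref{T2}(ii) is nearly tight for mixed ranks.} Take $k_1$ groups of ranks $(1,k_2)$ and $k_2$ groups of ranks $(k_1,1)$. By dimension, some nonzero functional on $\cT_{k_1}$ vanishes on all $\cT(A_m)$ of the first kind, and one on $\cT_{k_2}$ vanishes on all $\cT(B_m)$ of the second kind. Their product shows that \eqref{R} fails. Yet the two sides of (ii) have ratio $(2k_1+1)/(2k_1+2)$.

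\section{Conclusion}

A global matrix factor can be identified and estimated even when no group is exposed to all of it. The number of groups needed is governed by the order condition \eqref{O}, which is exact for the rank patterns in Corollary \ref{C1} and exact to first order for all common ranks.

Two questions remain. For $1<a<k_1$ and $1<b<k_2$ we have bounded $M^*$ but have not determined it in general. We have also taken the shape $(k_1,k_2)$ as known. Lemma \ref{L6} shows that $k_1k_2$ can be estimated from the rank of the stacked views, but we have not studied how to choose among its factorizations.

\newpage
\noindent{\Large\bf Appendix: Proofs}

\medskip
We use two elementary facts throughout. First, a matrix depending polynomially on parameters attains its maximal rank on an open set of full measure. One example therefore proves a maximal-rank statement for almost all parameters. This applies to \eqref{R}, since $\cT(A)$ is spanned by the matrices $A\{\|A\|_F^2U-\tr(U'A)A\}'$.

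Second, $\tr(PX)=0$ for all $X\in\cT(A)$ if and only if $PA=\lambda A$ for some scalar $\lambda$. We then say that $P$ is \emph{scalar on} $A$. A \emph{frame} of $\R^n$ is a family $f_0,\dots,f_n$ of which any $n$ are independent. A matrix with all $f_i$ as eigenvectors is a multiple of $I$, so
\begin{equation}\label{frame}
\cT(f_0)+\dots+\cT(f_n)=\cT_n .
\end{equation}

Let $\cK_m$ be the closed cone of products $B\otimes A$ of the sizes in group $m$. After rearranging entries it is the set of matrices of rank at most one, so it is a manifold away from zero. Let $\cY$ be the manifold of all $L=(L_1,\dots,L_M)$ with each $L_m\in\cK_m$ of full column rank. Define
\[
\varphi(\Theta,L)=\Theta^{-1}L\quad\text{on } GL_k\times\cY .
\]
The fibre of $\varphi$ over $L\in\cY$ is $\{(\Theta,\Theta L):\Theta\text{ admissible}\}$. The group $\cH_0$ has dimension $\kappa=k_1^2+k_2^2-1$, and its tangent space at $I$ is $\cD_0=\{I\otimes X_1+X_2\otimes I\}$. Put
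\[
\cD(L)=\{\Delta\in\R^{k\times k}:\Delta L_m\text{ is tangent to }\cK_m\text{ at }L_m\text{ for all }m\}.
\]

\begin{lemma}\label{L1}
(i) The kernel of $d\varphi$ at $(\Theta,L)$ is isomorphic to $\cD(L)$. We have $\cD(L)\supseteq\cD_0$, with equality if and only if \eqref{R} holds.

(ii) Local identification implies that $L$ has rank $k$.
\end{lemma}

\begin{proof}
(i) The first claim follows from $d\varphi=\Theta^{-1}(\dot L-\dot\Theta\Theta^{-1}L)$. The normal space of $\cK_m$ at $B\otimes A$ is spanned by the $V\otimes U$ with $\tr(U'A)=\tr(V'B)=0$. Also
\[
\tr\{(V\otimes U)'\Delta(B\otimes A)\}=\tr\{\Delta(BV'\otimes AU')\}.
\]
So $\cD(L)$ is the annihilator of the left side of \eqref{R} under the trace pairing. The annihilator of the right side is $\cD_0$.

(ii) If $v'L=0$ with $v\ne0$, then $I+svv'$ is admissible for small $s>0$. Exactly one of its eigenvalues differs from one. This is impossible for $H_2\otimes H_1$, whose eigenvalues $\alpha_i\beta_j$ satisfy $(\alpha_i\beta_j)(\alpha_{i'}\beta_{j'})=(\alpha_i\beta_{j'})(\alpha_{i'}\beta_j)$.
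\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}}
\begin{proof}
The dimension of $\cD(L)$ takes its minimum on an open set of loadings of full measure. There $\varphi$ has constant rank, so the admissible matrices near $I$ form a manifold of dimension $\dim\cD(L)$. If \eqref{R} holds at some $L$, the minimum is $\kappa$ and is attained at $L$. The manifold contains a neighbourhood of $I$ in $\cH_0$, and hence coincides with $\cH_0$ near $I$. If \eqref{R} never holds, the manifold has dimension greater than $\kappa$.
\end{proof}

For a set $\cG$ of groups, put
\[
w(\cG)=\sum_{m\in\cG}\frac{k_1a_m-1}{k_1^2-1}.
\]
Fix distinct nonzero real numbers $\tau_1,\dots,\tau_M$. The next lemma is the key step. It loses nothing in the count, even for unequal ranks.

\begin{lemma}\label{L2}
Let $q\ge1$ be an integer with $w(\cG)\ge q$. For almost all $(A_m)_{m\in\cG}$ the following holds. If $P(\tau)$ is a $k_1\times k_1$ matrix polynomial of degree less than $q$, and $P(\tau_m)$ is scalar on $A_m$ for every $m\in\cG$, then $P(\tau)=\lambda(\tau)I$ for a scalar polynomial $\lambda$.
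\end{lemma}

\begin{proof}
The equations $P(\tau_m)A_m=\lambda_mA_m$ are linear in $(P,\lambda_m)$ and always have the stated solutions. So it suffices to find one choice of the $A_m$ with no others. Write $n=k_1$ and $s=|\cG|$.

List $1,\dots,n-1$ periodically. Taking the groups in turn, give the next $a_m-1$ terms to group $m$ as a set $I_m$. Let $\nu_i$ be the number of groups with $i\in I_m$. The $\nu_i$ differ by at most one, and their sum is $\nu=\sum_{m\in\cG}(a_m-1)$. Put
\[
\delta_i=\max(q-\nu_i,0),\qquad d_0=0,\qquad d_i=\delta_1+\dots+\delta_i,\qquad d=d_{n-1}.
\]
We claim that
\begin{equation}\label{count}
s\ge q+d+\max_i\delta_i .
\end{equation}
If $d=0$, this follows from $s\ge w(\cG)$. If $d>0$, then all $\nu_i\le q$, so $d=(n-1)q-\nu$. The hypothesis reads $n\nu+(n-1)s\ge q(n^2-1)$, which is $s\ge q+d+d/(n-1)$. Since $\max_i\delta_i=\lceil d/(n-1)\rceil$, \eqref{count} follows.

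Number the coordinates from $0$ to $n-1$, and let $\alpha(\tau)=(\tau^{d_0},\dots,\tau^{d_{n-1}})'$. The columns of $A_m$ are $\alpha(\tau_m)$ and, for each $i\in I_m$, the vector obtained from it by setting coordinates $i,\dots,n-1$ to zero.

Let $P$ be a solution, and write $P\alpha=(y_0,\dots,y_{n-1})'$. Then $y_i(\tau_m)=\lambda_m\tau_m^{d_i}$. The polynomial $y_i-\tau^{\delta_i}y_{i-1}$ thus has $s$ roots. Its degree is at most $q-1+d+\delta_i<s$, by \eqref{count}, so it is zero. Hence $P\alpha=y_0\alpha$ and $\lambda_m=y_0(\tau_m)$. Since $\tau^dy_0=y_{n-1}$ has degree less than $q+d$, the degree of $y_0$ is less than $q$.

Now let $(z_0,\dots,z_{n-1})$ be a row of $P-y_0I$. It annihilates $\alpha$ identically, and at $\tau_m$ it annihilates $A_m$. For $1\le i\le n-1$ put
\[
h_i=\sum_{j<i}z_j\tau^{d_j}=-\sum_{j\ge i}z_j\tau^{d_j}.
\]
The first expression has degree less than $q+d_{i-1}$, and vanishes at the $\nu_i$ points $\tau_m$ with $i\in I_m$. The second is divisible by $\tau^{d_i}$. So $h_i$ has at least $\nu_i+d_i\ge q+d_{i-1}$ roots with multiplicity, and is zero. Hence all $z_j=0$, and $P=y_0I$.
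\end{proof}

\begin{lemma}\label{L3}
Let $\cG_1=\{1,\dots,M\}$, and let $\cG_2,\dots,\cG_r$ be sets of groups such that group $m$ lies in at most $b_m$ of $\cG_1,\dots,\cG_r$. Put $q_j=\lfloor w(\cG_j)\rfloor$. If $\sum_jq_j\ge k_2+1$, then \eqref{R} holds for almost all loadings.
\end{lemma}

\begin{proof}
Again one example suffices. Choose full-rank $A_m$ for which Lemma \ref{L2} holds for every pair $(\cG_j,q_j)$ with $q_j\ge1$. The $B_m$ are chosen below.

A linear functional on $\cT_{k_2}\otimes\cT_{k_1}$ has the form $Y\otimes X\mapsto\tr\{P(Y)X\}$, for a linear map $P:\cT_{k_2}\to\cT_{k_1}$. Suppose it vanishes on the left side of \eqref{R}. Then $P(Y)$ is scalar on $A_m$ for all $Y\in\cT(B_m)$. We must show that $\cN=\ker P$ is all of $\cT_{k_2}$. Applying Lemma \ref{L2} to the traceless polynomial $P(Y(\tau))$ gives the following rule.

\smallskip
$(*)$ If $Y(\tau)$ has degree less than $q_j$, has coefficients in $\cT_{k_2}$, and satisfies $Y(\tau_m)\in\cT(B_m)+\cN$ for all $m\in\cG_j$, then its coefficients lie in $\cN$.

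\smallskip
Suppose first that $q_1=1$. Then at least $k_2+1$ of the $q_j$ equal one. Attach the vectors of a frame of $\R^{k_2}$ to $k_2+1$ of these sets. Let $\cM(B_m)$ contain the vectors attached to the sets containing $m$. Rule $(*)$ for constant $Y$, together with \eqref{frame}, gives $\cN=\cT_{k_2}$.

Now let $q_1\ge2$. Choose integers with $1\le n_1\le q_1-1$, $0\le n_j\le q_j$ and $\sum_jn_j=k_2$. Split the coordinates of $\R^{k_2}$ into consecutive blocks of sizes $n_j$. Let $\beta_j(\tau)$ equal $(1,\tau,\dots,\tau^{n_j-1})'$ on block $j$ and zero elsewhere. Let $\cM(B_m)$ contain $\beta_j(\tau_m)$ whenever $m\in\cG_j$. Write $e_i$ for the unit vectors.

Apply $(*)$ with $j=1$ to $\beta_1e_l'$ for $l>n_1$, and to $\beta_1(\tau e_l-e_{l+1})'$ for $l<n_1$. These are traceless and have degree at most $n_1<q_1$. Their coefficients include
\[
e_ie_l'\ \ (i\le n_1<l),\qquad e_1e_{l+1}',\quad e_{n_1}e_l',\quad e_ie_l'-e_{i+1}e_{l+1}'\ \ (i,l<n_1),
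\]
up to sign. They span all traceless matrices supported on the first $n_1$ rows, which therefore lie in $\cN$.

For $j\ge2$ and any $l$, take $Y=\beta_je_l'-(e_l'\beta_j)e_1e_1'$, which is traceless and has degree less than $q_j$. We have
\[
Y=\{\beta_je_l'-(e_l'\beta_j)\beta_1e_1'\}+(e_l'\beta_j)(\beta_1-e_1)e_1'.
\]
At $\tau_m$ with $m\in\cG_j$, the first term is in $\cT(B_m)$ and the second is in $\cN$. By $(*)$, $\cN$ contains $e_ie_l'-(e_l'e_i)e_1e_1'$ for every $i$ in block $j$. Hence $\cN=\cT_{k_2}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}}
\begin{proof}
(i) Here \eqref{R} says that $\sum_m\cT(A_m)=\cT_{k_1}$, and \eqref{O} says that $w(\{1,\dots,M\})\ge1$. Apply Lemma \ref{L2} with $q=1$.

(ii) Let $\bar b=\max_mb_m$ and $\cG_j=\{m:b_m\ge j\}$ for $j\le\bar b$. The hypothesis is $\sum_jw(\cG_j)\ge k_2+\bar b$. Hence $\sum_jq_j>k_2$, and Lemma \ref{L3} applies.

(iii) Put $x=(k_1^2-1)/(k_1a-1)$, so that $w(\cG)=|\cG|/x$. Since $b\le k_2$, we have $\mu\ge xk_2/b$. The hypothesis therefore gives $Mb\ge(k_2+2)x+2b$. Then $q_1=\lfloor M/x\rfloor\ge1$, and $\ell=\lceil q_1x\rceil$ satisfies $M/2<\ell\le M$.

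Write the list $1,\dots,M$ out $b-1$ times in succession. Cut it into $n$ segments of length $\ell$ and a final shorter segment, and take these as $\cG_2,\cG_3,\dots$. No segment repeats a group, and $n\le2b$. For a full segment, $q_j\ge q_1>(|\cG_j|-1)/x$. For $\cG_1$ and the final segment, $q_j>|\cG_j|/x-1$. So
\[
\sum_jq_j>(Mb-n)/x-2\ge k_2,
\]
and Lemma \ref{L3} applies.
\end{proof}

\begin{lemma}\label{L4}
If \eqref{R} holds for almost all loadings, then for almost all loadings the admissible matrices form finitely many cosets $\cH_0\Theta$.
\end{lemma}

\begin{proof}
We use two facts on semialgebraic sets \citep[Chapters 2 and 9]{bcr1998}. Such a set has finitely many connected components. For a semialgebraic map, the dimension of the domain minus that of the image lies between the smallest and largest dimensions of the nonempty fibres.

Let $n=\dim\cY$, and let $\cY_0\subset\cY$ be the set where \eqref{R} fails. It is $\cH_0$-invariant and has dimension less than $n$. Each fibre of $\varphi$ on $GL_k\times\cY_0$ contains a $\kappa$-dimensional orbit $\{(H\Theta,HL):H\in\cH_0\}$. So $\mathcal E=\varphi(GL_k\times\cY_0)$ has dimension less than $k^2+n-\kappa$.

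On $GL_k\times(\cY\setminus\cY_0)$ the fibres have dimension $\kappa$, by Lemma \ref{L1}. The preimage of $\mathcal E$ there has dimension less than $k^2+n$. Since $\mathcal E$ is invariant under left multiplication, this preimage is $GL_k\times(\mathcal E\cap\cY\setminus\cY_0)$. Hence $\dim(\mathcal E\cap\cY)<n$.

For $L\notin\mathcal E$, \eqref{R} holds at $\Theta L$ for every admissible $\Theta$. By Theorem \ref{T1}, every coset is open in the set of admissible matrices. This set has finitely many components, so there are finitely many cosets.
\end{proof}

We also need the theorem of \citet{marcus1959}. It states that a linear map of the complex $k_1\times k_2$ matrices which preserves rank one is $X\mapsto H_1XH_2'$ or, if $k_1=k_2$, possibly $X\mapsto H_1X'H_2'$, with $H_1,H_2$ invertible. It applies to invertible real maps that preserve real rank-one matrices. Indeed, the vanishing of the $2\times2$ minors extends to complex arguments, and a real Kronecker product has real factors.

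\medskip
\noindent{\bf Proof of Theorem \ref{T3}}
\begin{proof}
(i) Fix loadings of the first $M-1$ groups as in Lemma \ref{L4}, and take one $\Theta$ from each coset. The pairs $(A_M,B_M)$ with $\Theta(B_M\otimes A_M)\in\cK_M$ form an algebraic set, which is either null or everything. Discard the finitely many null sets.

A coset that remains admissible sends every $B_M\otimes A_M$ into $\cK_M$. Looking at first columns, it preserves rank one. So it is $\cH_0$ or $\cH_0\Pi$. If $\Pi$ satisfies \eqref{adm}, then every column of $A_m$ is parallel to every column of $\wt B_m$, and every column of $B_m$ to every column of $\wt A_m$. This forces $a_m=b_m=1$ for all $m$, in which case $\Pi\in\cH$. Fubini's theorem completes the proof.

(ii) Let $\Theta$ be admissible, and let $\mathcal X$ be the span of its $k_1\times k_1$ blocks. As $B_m$ is invertible, $\Theta(I\otimes A_m)=\wt B_mB_m^{-1}\otimes\wt A_m$. So there are nonzero linear functionals $\ell_m$ on $\mathcal X$ with $XA_m=\ell_m(X)\wt A_m$. Choose $X_0\in\mathcal X$ with all $\ell_m(X_0)\ne0$.

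The matrix $\Theta L$ has rank $k$ by Lemma \ref{L1}(ii). Hence the columns of the $\wt A_m$ span $\R^{k_1}$, and $X_0$ is invertible. For $X\in\mathcal X$, the matrix $X_0^{-1}X$ is scalar on every $A_m$, so it is a multiple of $I$ by \eqref{R}. All blocks of $\Theta$ are thus multiples of $X_0$, and $\Theta\in\cH_0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T4}}
\begin{proof}
Here $\mu=M_0$. Corollary \ref{C1} gives the local statement, and Theorem \ref{T3}(i) gives identification for $M>M_0$.

Let $k_1=k_2=2$ and $M=9$, and view $\Theta$ as a map of matrices. The function $\det\Theta(uv')$ is a form of bidegree $(2,2)$ in $(u,v)$. These forms make up a space of dimension nine. So, for almost all choices of nine points, only the zero form vanishes at all of them. An admissible $\Theta$ therefore preserves rank one, and lies in $\cH$.

It remains to prove the last statement of the theorem. Write $(n,l)$ for the shape, and let $M=(n+1)(l+1)$. A \emph{solution} for $x=(x_1,\dots,x_M)\in(\R^{nl})^M$ is a linear isomorphism $\Theta:\R^{nl}\to\R^{n\times l}$ with $\Theta x_m=u_mv_m'\ne0$ for all $m$. It is \emph{regular} if \eqref{R} holds for $(u_m,v_m)$. At a regular solution, $d\varphi$ has rank
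\[
n^2l^2+M(n+l-1)-\kappa=Mnl,
\]
so $\varphi$ is a submersion. A regular solution therefore persists, with a small change, under small changes of $x$.

Let $\mathrm P(n,l)$ be the statement that some $x$ has regular solutions with $\Theta_2\Theta_1^{-1}\notin\cH_0$. Transposition shows that $\mathrm P(2,2)$ holds. Assuming $\mathrm P(n,l)$, we construct two regular solutions for the shape $(n,l+1)$ whose quotient lies outside $\cH$. By symmetry and induction, such a pair then exists for every shape other than $(2,2)$. Since $\cH$ is closed in $GL_k$, persistence gives an open set of loadings that are not identified.

\emph{Step 1: preparation.} Fix a frame $f_0,\dots,f_n$ of $\R^n$. For $c\in\R^M$ put $v_m^+=(v_m',c_m)'$, and consider two conditions on $(u,v,c)$:
\begin{itemize}
\item[(a)] $\sum_mv_m^+\otimes\cT(u_m)=\R^{l+1}\otimes\cT_n$;
\item[(b)] \eqref{R} holds in shape $(n,l+1)$ for the groups $(u_m,v_m^+)$ together with $(f_i,e_{l+1})$, $i=0,\dots,n$.
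\end{itemize}
By \eqref{frame}, (b) does not depend on the frame. Take $l+1$ vectors that form a frame of $\R^{l+1}$ together with $e_{l+1}$. If $(u_m,v_m^+)$ runs over all pairs of an $f_i$ and one of these vectors, then (a) and (b) hold, again by \eqref{frame}. Both are maximal-rank conditions. So the $(u,v)$ for which some $c$ satisfies them form an open dense set.

We may assume that both solutions in $\mathrm P(n,l)$ lie in this set. To see this, move the first into the set, keeping $\Theta_1$ fixed and changing $x$ accordingly. The second persists. Then move the second by so little that the first persists within the set.

\emph{Step 2: lifting a solution.} Take either solution $\Theta$, with its $(u,v,c)$. For $z=(z_1,\dots,z_M)\in(\R^n)^M$, consider the linear system
\begin{equation}\label{lift}
Dx_m+Jz_m=\gamma_mu_m,\qquad m=1,\dots,M,
\end{equation}
in $D\in\R^{n\times nl}$, $J\in\R^{n\times n}$ and $\gamma\in\R^M$. The number of unknowns exceeds the number of equations by $n^2(l+1)+M-nM=l+1$.

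Define $n\times n$ matrices $P_j$ by $D\Theta^{-1}(ue_j')=P_ju$ for $j\le l$, and $P_{l+1}=J$. At the point $z_m=c_mu_m$, \eqref{lift} says that $\sum_jv^+_{mj}P_j$ is scalar on $u_m$. By (a), every $P_j$ is then a multiple of $I$. So at this point the solution space has dimension $l+1$, and the system has full row rank. One solution there is $(D,J,\gamma)=(0,I,c)$.

By Cramer's rule, this solution extends to one that is rational in $z$. For almost all $z$, therefore, \eqref{lift} has a solution with $J$ invertible and with (b) true for $(u,v,\gamma)$. Define
\[
\Theta^+(\xi,\zeta)=(\Theta\xi,\;D\xi+J\zeta)\in\R^{n\times(l+1)},\qquad \xi\in\R^{nl},\ \zeta\in\R^n.
\]
It maps $(x_m,z_m)$ to $u_m(v_m',\gamma_m)$ and $(0,f_i)$ to $Jf_ie_{l+1}'$. So it is a regular solution for these $(n+1)(l+2)$ points.

\emph{Step 3: the lifts differ.} Choose $z$ that works for both solutions, and let $\Psi=\Theta_2^+(\Theta_1^+)^{-1}$. This map preserves the space $\mathcal L$ of matrices supported on the last column. On the quotient by $\mathcal L$ it acts as $\Theta_2\Theta_1^{-1}$.

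If $\Psi(X)=H_1XH_2'$, then $e_{l+1}$ is an eigenvector of $H_2$, and the action on the quotient lies in $\cH_0$. This contradicts the choice of $\Theta_1,\Theta_2$. If $\Psi(X)=H_1X'H_2'$, then all matrices in $\Psi(\mathcal L)$ have their columns on one line, which is false for $\mathcal L$. Hence $\Psi\notin\cH$.
\end{proof}

From now on Conditions 1--4 are in force. We divide $R_m,\Gamma_m$ by $\sqrt N$, $C_m,\Lambda_m$ by $\sqrt p$, and $E_{mt},\varepsilon_t$ by $\sqrt{Np}$, without changing notation. We put $P_{im}=Q_{im}Q_{im}'$ and $\rms(y_t)=(T^{-1}\sum_t\|y_t\|_F^2)^{1/2}$. Note that $\omega^2\le2\eta$.

\begin{lemma}\label{L5}
The estimated ranks are correct with probability tending to one, and $\|\wh P_{im}-P_{im}\|_2=O_p(\omega)$ for $i=1,\dots,4$.
\end{lemma}

\begin{proof}
We have $E\|\varepsilon_t\|^4=O(1)$ and $\|\operatorname{Var}(\varepsilon_t)\|_F=O((Np)^{-1/2})$. By independence over $t$,
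\[
\Bigl\|T^{-1}\sum_t\varepsilon_t\varepsilon_t'\Bigr\|_F=O_p(\omega),\qquad \Bigl\|T^{-1}\sum_t\varepsilon_t\phi_t'\Bigr\|_F=O_p(T^{-1/2}).
\]
So the sample second moment matrix of $(x_{1t},\dots,x_{Mt})$ is within $O_p(\omega)$, in Frobenius norm, of its noise-free limit under Condition 1.

Write $W(Y,z)=\Omega\Omega'$, where $\Omega=(\Omega_1,\Omega_2,\dots)$ is a rearrangement of $T^{-1}\sum_t\vc(Y_t)z_t'$. For $i=1$ this last matrix is within $O_p(\omega)$ of $(C_m\otimes R_m)D$, where
\[
D=\Sigma_G\bigl((C_j\otimes R_j)'\bigr)_{j\ne m}.
\]
By Conditions 3 and 4, the eigenvalues of $DD'$ are bounded above and away from zero. The corresponding rearrangement $\Omega^0$ satisfies, for every vector $u$,
\[
\|u'\Omega^0\|=\|(C_m\otimes u'R_m)D\|_F\asymp\|u'R_m\|.
\]
Thus $\Omega^0$ has column space $\cM(R_m)$, and its nonzero singular values are of order one. By Weyl's inequality, $a_m$ eigenvalues of $W$ are of order one and the rest are $O_p(\omega^2)$. The threshold $\omega$ separates them with probability tending to one. The $\sin\Theta$ theorem of \citet{wedin1972} bounds the error of the projection by a constant times $\|\Omega-\Omega^0\|_2=O_p(\omega)$. The case $i=2$ is symmetric.

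For $i=3$, replacing $\wh P_{2m}$ by $P_{2m}$ costs $O_p(\omega)$ and removes the global signal from $Y_t$. The same argument then applies to $\{(I-P_{2m})\Lambda_m\otimes\Gamma_m\}D$ with $D=\Sigma_m(\Lambda_m\otimes\Gamma_m)'$, because $\|(I-P_{2m})\Lambda_m\|_F\asymp1$. The case $i=4$ is symmetric.
\end{proof}

\begin{lemma}\label{L6}
Let $\wt A_m=R_m'U_m$ and $\wt B_m=C_m'V_m$. With probability tending to one, these are bases of $\cM(A_m)$ and $\cM(B_m)$ whose singular values lie in a fixed compact subset of $(0,\infty)$. Moreover,
\[
\rms(\wh S_{mt}-\wt A_m'G_t\wt B_m)=O_p(\eta).
\]
\end{lemma}

\begin{proof}
Drop the index $m$, and work on the event that the ranks are correct. We have $\wt A=A\,Q_1'(I-\wh P_3)\wh Q_1$. By Lemma \ref{L5},
\[
Q_1'(I-\wh P_3)\wh Q_1=\{Q_1'(I-P_3)Q_1\}Q_1'\wh Q_1+O_p(\omega).
\]
The matrix in braces has eigenvalues at least $1-(1-c)^2$, and the singular values of $Q_1'\wh Q_1$ tend to one. This proves the first claim for $\wt A$, and $\wt B$ is treated likewise.

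The error equals $(U'\Gamma)F_t(\Lambda'V)+U'E_tV$. Both $U'\Gamma$ and $\Lambda'V$ are $O_p(\omega)$, so the first term contributes $O_p(\omega^2)=O_p(\eta)$.

For the second term, $\|U'E_tV\|_F=\|\wh Z\vc(E_t)\|$ with $\wh Z=\wh P_2(I-\wh P_4)\otimes\wh P_1(I-\wh P_3)$. Let $Z$ be its nonrandom counterpart. Both have bounded rank, so $\|Z\|_F=O(1)$ and $\|\wh Z-Z\|_F=O_p(\omega)$. Condition 2 gives $\rms(Z\vc(E_t))=O_p((Np)^{-1/2})$.

The $T\times T$ matrix $(\varepsilon_s'\varepsilon_t/T)$ has a diagonal mean of norm $O(T^{-1})$. Each $\varepsilon_s'\varepsilon_t$ has variance $O((Np)^{-1})$, so the centred matrix has Frobenius norm $O_p((Np)^{-1/2})$. Hence $\|T^{-1}\sum_t\varepsilon_t\varepsilon_t'\|_2=O_p(\eta)$, and
\[
\rms((\wh Z-Z)\vc(E_t))=O_p(\omega\sqrt\eta)=O_p(\eta).\qedhere
\]
\end{proof}

\begin{lemma}\label{L7}
Form $L_m$ from fixed bases of $\cM(A_m)$ and $\cM(B_m)$, and put $\rho(\Theta)=\sum_m\dist(\Theta L_m,\cK_m)$ in Frobenius norm. On each compact subset of $GL_k$, $\dist(\Theta,\cH)\le C\rho(\Theta)$ for a constant $C$.
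\end{lemma}

\begin{proof}
Otherwise there is a convergent sequence with $\rho(\Theta_n)=o(d_n)$, where $d_n=\dist(\Theta_n,\cH)>0$. Its limit is admissible, and so lies in $\cH$. Multiplying by the inverse of the limit changes $\rho$ and $d_n$ by bounded factors, so we may assume that $\Theta_n\to I$.

Let $H_n$ be a point of $\cH$ nearest to $\Theta_n$. Along a subsequence, $(\Theta_n-H_n)/d_n$ tends to some $\Delta$ of norm one that is orthogonal to $\cD_0$. Now $H_nL_m\in\cK_m$, while $\Theta_nL_m$ is within $o(d_n)$ of $\cK_m$. Both tend to the smooth point $L_m$. Hence $\Delta L_m$ is tangent to $\cK_m$ for every $m$. By \eqref{R} and Lemma \ref{L1}, $\Delta\in\cD_0$, a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T5}}
\begin{proof}
Lemma \ref{L5} gives the claim on the ranks. Form $\wt L$ from $(\wt A_m,\wt B_m)$ and $\wh L$ from $(\wh A_m,\wh B_m)$, and put $\wh g_t=\vc(\wh G_t)$. For large $K$, the point $(\wt A_m,\wt B_m,G_t)$ is feasible in \eqref{ls} with probability tending to one. By Lemma \ref{L6} and the triangle inequality,
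\begin{equation}\label{fit}
\rms(\wh L'\wh g_t-\wt L'g_t)=O_p(\eta).
\end{equation}

Project \eqref{fit} off the row space of $\wh L$, and use $\Sigma_G>0$. This shows that the rows of $\wt L$ lie within $O_p(\eta)$ of that space. Both row spaces have dimension $k$, so their projections differ by $O_p(\eta)$. With $\Theta=\wh L\wt L^+$, where $^+$ denotes the Moore--Penrose inverse, we obtain
\[
\wh L=\Theta\wt L+O_p(\eta).
\]
Moreover, $\Theta$ lies in a fixed compact subset of $GL_k$ with probability tending to one.

Each block $\wt L_m$ is $L_m$ times a well-conditioned Kronecker product on the right, and such multiplication preserves $\cK_m$. Since $\wh L_m\in\cK_m$, we get $\rho(\Theta)=O_p(\eta)$. By Lemma \ref{L7}, $\Theta=H_*+O_p(\eta)$ for some $H_*\in\cH$. Multiplying \eqref{fit} by $(\wt L^+)'$ gives $\rms(\Theta'\wh g_t-g_t)=O_p(\eta)$. The theorem follows with $H=(H_*')^{-1}\in\cH$.
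\end{proof}

\end{document}
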